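# A short proof that the balanced minimum evolution problem is a cross-entropy minimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Catanzaro, Frohn and Pesenti that the *Balanced Minimum Evolution Problem* (BMEP) on $n\ge 3$ taxa is a cross-entropy minimization problem, including the existence and uniqueness of the underlying doubly stochastic scaling. The proof uses only the reversal of a random walk and the convexity of a function of one variable. We also derive the associated lower bounds and clarify a hypothesis needed for their tightness.

*Keywords:* Balanced minimum evolution; Cross-entropy; Matrix scaling; Random walks

## 1. Introduction

Let $\Gamma=\{1,\dots,n\}$ be a set of $n\ge3$ *taxa*, and let $\mathbf D=(d_{ij})$ be a real symmetric $n\times n$ matrix with zero diagonal. A *phylogeny* of $\Gamma$ is a tree with leaf set $\Gamma$ whose internal vertices have degree three. The *Balanced Minimum Evolution Problem* (BMEP) asks for a phylogeny $T$ of least *length*

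$$L(T)=\sum_{i\in\Gamma}\sum_{j\ne i}d_{ij}\,2^{-\tau_{ij}},$$

where $\tau_{ij}$ counts the edges between $i$ and $j$ in $T$. The off-diagonal entries of $\mathbf D$ are positive in applications, but we will not need this.

The length function goes back to Pauplin [14] and its minimization to Desper and Gascuel [9]. The problem is $\mathcal{NP}$-hard [10], and [3] surveys its literature. Catanzaro, Frohn and Pesenti [4] proved that $2L(T)$ is, up to a constant, a sum of $n$ cross-entropies, and also a sum of $n$ Kullback–Leibler divergences. Their reference distributions are the rows of a uniquely determined symmetric doubly stochastic matrix.

Their proof imports two ingredients. The first is a pair of equalities satisfied by all phylogenies [5,6]. The shortest derivation of these that we know of is that of Chindelevitch, Penn and Bhatt [7, Section 2.3]. They prove Kraft's equality by induction, multiply two Kraft sums to evaluate the cut defined by an edge, add over all edges, and convert the total into entropies. The second ingredient is Brualdi's theorem on scaling symmetric nonnegative matrices [2]. Sinkhorn's theorem for positive matrices [16] does not suffice, because the matrix to be scaled has zeros on its diagonal.

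This article proves the full theorem without importing either ingredient. One reversal of a random walk gives the total entropy directly, with no cuts and no conversion step. The scaling comes from a function that is a sum of copies of a single convex function of one variable, so no analysis of zero patterns, boundary points or Lagrange multipliers is needed. We also observe that if the reference matrix is not required to be doubly stochastic, an explicit formula replaces the scaling altogether.

The tools themselves are classical. Reading Kraft's equality through coin tosses is standard in information theory [8], and Semple and Steel [15] interpreted the weights in $L(T)$ through the circular orderings of a tree. Obtaining a scaling by minimizing a potential is an idea of Gorman and of Marshall and Olkin [13]; see [12, Sections 3.2 and 3.5]. Our function is the usual potential, regrouped so that it can be examined one term at a time.

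Sections 2 and 3 contain the whole proof of the theorem, that is, of Propositions 1 and 2 and Eqs. (15)–(17) of [4]. Sections 4 and 5 treat its application to lower bounds.

## 2. Notation and two equalities

Logarithms are in base two, and $\Gamma_i=\Gamma\setminus\{i\}$. We write $\mathbf I$ for the identity matrix and $2^{-\mathbf D}$ for the matrix with entries $2^{-d_{ij}}$. For positive probability vectors $p$ and $q$, the *cross-entropy*, the *entropy* and the *Kullback–Leibler divergence* are

$$\mathcal H(p,q)=-\sum_jp_j\log q_j,\qquad \mathcal H(p)=\mathcal H(p,p),\qquad D_{KL}(p\,\|\,q)=\mathcal H(p,q)-\mathcal H(p).$$

A phylogeny $T$ has $n-2$ internal vertices, by counting degrees. For distinct taxa $i$ and $j$, let $\sigma_{ij}=\tau_{ij}-1$ be the number of internal vertices between them. Put $p_{ij}=2^{-\sigma_{ij}}$ and $p_i=(p_{ij})_{j\in\Gamma_i}$, leaving the dependence on $T$ implicit. Then $p_{ij}=p_{ji}$ and

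$$2L(T)=\sum_{i\in\Gamma}\sum_{j\in\Gamma_i}p_{ij}d_{ij}. \tag{1}$$

**Proposition 1.** *For every phylogeny, each $p_i$ is a probability vector (Kraft's equality), and*

$$\sum_{i\in\Gamma}\mathcal H(p_i)=3(n-2). \tag{2}$$

**Proof.** Send a walker along an edge of $T$. At each internal vertex it reaches, it picks one of the two other edges by a fair coin, and it stops on reaching a leaf. If it is sent along the first edge of a path with $k$ vertices strictly between its ends, it reaches the far end with probability $2^{-k}$. This value is the same for both directions of the path.

The walker sent from taxon $i$ therefore stops at $j$ with probability $p_{ij}$. So $p_i$ is a probability vector, and $\mathcal H(p_i)=\sum_jp_{ij}\sigma_{ij}$ is the expected number of internal vertices that this walker visits.

Fix an internal vertex $v$. By reversal, the probability that the walker from $i$ visits $v$ equals the probability that a walker sent from $v$ towards $i$ stops at $i$. The latter probabilities sum to one over the taxa behind each of the three edges at $v$. Hence each of the $n-2$ internal vertices contributes exactly $3$ to the left-hand side of (2). $\square$

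## 3. The cross-entropy form of the BMEP

We first construct the reference distributions. A nonnegative matrix is *doubly stochastic* when all its row and column sums equal one.

**Proposition 2.** *There is exactly one matrix $\Pi=\operatorname{diag}(\pi_1,\dots,\pi_n)$, with all $\pi_i>0$, for which $\mathbf S=\Pi(2^{-\mathbf D}-\mathbf I)\Pi$ is doubly stochastic. The matrix $\mathbf S$ is symmetric and, like $2^{-\mathbf D}-\mathbf I$, vanishes exactly on the diagonal.*

**Proof.** Write $\pi_i=2^{x_i}$ and $s_{ij}(x)=d_{ij}-x_i-x_j$. For every $x\in\mathbb R^n$, the matrix $\mathbf S$ is symmetric, with zero diagonal and off-diagonal entries $2^{-s_{ij}(x)}>0$. Define

$$\varphi(s)=\frac{2^{-s}}{\ln 2}+\frac{s}{n-1},\qquad F(x)=\sum_{i<j}\varphi\bigl(s_{ij}(x)\bigr).$$

Then

$$\frac{\partial F}{\partial x_i}=\sum_{j\in\Gamma_i}2^{-s_{ij}(x)}-1,$$

so $\mathbf S$ is doubly stochastic if and only if $x$ is a stationary point of $F$.

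The function $\varphi$ is strictly convex and tends to $+\infty$ as $s\to\pm\infty$. The affine map $x\mapsto(s_{ij}(x))_{i<j}$ is injective, because $n\ge3$ and $2x_i=(x_i+x_j)+(x_i+x_k)-(x_j+x_k)$ for distinct $i,j,k$. Thus $F$ is strictly convex and tends to $+\infty$ as $\|x\|\to\infty$. It therefore attains its minimum and has no other stationary point. $\square$

From now on, $x$ denotes this minimizer. For distinct taxa $i$ and $j$, set

$$\hat s_{ij}=d_{ij}-x_i-x_j,\qquad q_{ij}=2^{-\hat s_{ij}},\qquad K=\sum_{i\in\Gamma}x_i=\sum_{i\in\Gamma}\log\pi_i,$$

and let $\hat{\mathbf S}$ be the matrix with off-diagonal entries $\hat s_{ij}$ and zero diagonal. Each $q_i=(q_{ij})_{j\in\Gamma_i}$ is a probability vector, being a row of $\mathbf S$ with its zero removed. These are the objects used in [4], and none of them depends on $T$. The main theorem follows at once.

**Proposition 3** (Catanzaro, Frohn and Pesenti [4]). *The matrices $\mathbf D$ and $\hat{\mathbf S}$ have the same optimal phylogenies. For every phylogeny $T$ and every real $\alpha$,*

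$$L(T)=\frac12\sum_{i\in\Gamma}\bigl(\mathcal H(p_i,q_i)-\alpha\mathcal H(p_i)\bigr)+\alpha\,\frac{3n-6}{2}+K. \tag{3}$$

*In particular, taking $\alpha=0$ and $\alpha=1$,*

$$L(T)=\frac12\sum_{i\in\Gamma}\mathcal H(p_i,q_i)+K=\frac12\sum_{i\in\Gamma}D_{KL}(p_i\,\|\,q_i)+\frac{3n-6}{2}+K.$$

**Proof.** The rows of $(p_{ij})$ sum to one by Proposition 1, and so do its columns, by symmetry. With (1), this gives

$$\sum_{i\in\Gamma}\mathcal H(p_i,q_i)=\sum_{i\in\Gamma}\sum_{j\in\Gamma_i}p_{ij}(d_{ij}-x_i-x_j)=2L(T)-2K. \tag{4}$$

The middle expression is twice the length of $T$ under $\hat{\mathbf S}$, which proves the first claim. Eq. (4) is also (3), since the terms in $\alpha$ cancel by (2). $\square$

**Remark 1.** Proposition 2 serves only to make the reference matrix symmetric and doubly stochastic. If these properties are not wanted, put $Z_i=\sum_{j\in\Gamma_i}2^{-d_{ij}}$ and $q'_{ij}=2^{-d_{ij}}/Z_i$. Then $\mathcal H(p_i,q'_i)=\sum_jp_{ij}d_{ij}+\log Z_i$. Hence (3) holds with $q'_i$ in place of $q_i$ and $-\frac12\sum_i\log Z_i$ in place of $K$.

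## 4. On the resulting lower bounds

The $i$-th summand in (3) is

$$f_i^\alpha(T)=\sum_{j\in\Gamma_i}2^{-\sigma_{ij}}(\hat s_{ij}-\alpha\sigma_{ij}).$$

Minimizing each summand separately gives the bounds of [4]:

$$\min_TL(T)\ \ge\ LB(\alpha):=\frac12\sum_{i\in\Gamma}\min_Tf_i^\alpha(T)+\alpha\,\frac{3n-6}{2}+K. \tag{5}$$

Delete leaf $i$ from $T$ and root the remaining tree at the former neighbor of $i$. The result is a *rooted binary tree*, meaning that every non-leaf has two children, and taxon $j$ has depth $\sigma_{ij}$ in it. Every rooted binary tree with leaf set $\Gamma_i$ arises in this way. Each minimum in (5) is thus computed by the following rule from [4]. Its proof is Huffman's exchange argument [11], which Böcherer and Mathar [1] applied to this cost for $\alpha=1$. We include it for completeness.

**Proposition 4.** *Let $\alpha,w_1,\dots,w_m$ be real. Give a rooted binary tree whose leaves $1,\dots,m$ have depths $\ell_1,\dots,\ell_m$ the cost $\sum_j2^{-\ell_j}(w_j-\alpha\ell_j)$. Repeatedly replace the two largest weights $a,b$ by $(a+b)/2-\alpha$. The last remaining weight is the minimum cost, and the merges form an optimal tree. This takes $O(m\log m)$ arithmetic operations and comparisons.*

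**Proof.** The case $m=1$ is immediate, so let $m\ge2$. If $w_j\ge w_k$ and $\ell_j\le\ell_k$, exchanging leaves $j$ and $k$ changes the cost by $(w_j-w_k)(2^{-\ell_k}-2^{-\ell_j})\le0$. The sibling of a deepest leaf is also a deepest leaf, so some optimal tree carries $a$ and $b$ on sibling leaves.

Whenever $a$ and $b$ lie on sibling leaves, say at depth $\ell$, they contribute

$$2^{-\ell}(a+b-2\alpha\ell)=2^{-(\ell-1)}\Bigl(\frac{a+b}{2}-\alpha-\alpha(\ell-1)\Bigr).$$

This is the contribution of their parent, viewed as a leaf of weight $(a+b)/2-\alpha$. Such trees therefore correspond, with equal costs, to the trees on the shortened list, and induction applies. With a heap, each merge takes $O(\log m)$ operations. $\square$

Given $x$, we can thus evaluate $LB(\alpha)$ in $O(n^2\log n)$ operations. For algorithms that approximate $x$, see [12, Section 7]. Any approximation still yields a valid bound, because the second equality in (4) holds for every $x\in\mathbb R^n$, with $K=\sum_i x_i$.

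**Example 1.** Let $n=5$ and $d_{ij}=2$ for all $i\ne j$. Then $x=0$ and $K=0$, and every phylogeny has length $5$ by (1) and Kraft's equality. For $\alpha=0$ every merge returns $2$, so $LB(0)=5$. For $\alpha=1$ each row evolves as

$$(2,2,2,2)\to(1,2,2)\to(1,1)\to(0),$$

so $LB(1)=9/2$.

## 5. On two cases of tightness

By (3), equality holds in (5) whenever one phylogeny minimizes all the functions $f_i^\alpha$ simultaneously.

**Proposition 5.** *If all off-diagonal entries of $\mathbf D$ are equal, then $LB(0)$ is tight. If there are a vector $u\in\mathbb R^n$ and a phylogeny $\hat T$, with internal-vertex counts $\hat\sigma_{ij}$, such that $d_{ij}=\hat\sigma_{ij}+u_i+u_j$ for all $i\ne j$, then $LB(1)$ is tight.*

**Proof.** In the first case, let $d$ be the common entry. The choice $x_i=(d-\log(n-1))/2$ makes $\mathbf S$ doubly stochastic, so it is the vector of Proposition 2. Hence $f_i^0(T)=\log(n-1)$ for all $i$ and $T$.

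In the second case, Kraft's equality for $\hat T$ shows in the same way that $x=u$, so $q_{ij}=2^{-\hat\sigma_{ij}}$. The functions $f_i^1(T)=D_{KL}(p_i\,\|\,q_i)$ are nonnegative by Jensen's inequality, and they all vanish at $\hat T$. $\square$

In [4], the tightness of $LB(1)$ is stated for *additive* matrices. Section 5 of that article takes this to mean $d_{ij}=\hat\sigma_{ij}$, which is the case $u=0$ above. The statement does not extend to all matrices that are additive in the sense of the four-point condition, as defined in the introduction of [4]. The matrix of Example 1 satisfies that condition, being the leaf metric of a star with unit edges, yet $LB(1)=9/2<5=\min_TL(T)$.

## References

[1] G. Böcherer, R. Mathar, Matching dyadic distributions to channels, 2010, arXiv:1009.3751.

[2] R.A. Brualdi, The DAD theorem for arbitrary row sums, *Proc. Amer. Math. Soc.* 45 (1974) 189–194.

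[3] D. Catanzaro, M. Frohn, O. Gascuel, R. Pesenti, A tutorial on the balanced minimum evolution problem, *European J. Oper. Res.* 300 (1) (2022) 1–19.

[4] D. Catanzaro, M. Frohn, R. Pesenti, An information theory perspective on the balanced minimum evolution problem, *Oper. Res. Lett.* 48 (2020) 362–367.

[5] D. Catanzaro, M. Labbé, R. Pesenti, J.J. Salazar-González, The balanced minimum evolution problem, *INFORMS J. Comput.* 24 (2) (2012) 276–294.

[6] D. Catanzaro, R. Pesenti, L.A. Wolsey, On the balanced minimum evolution polytope, *Discrete Optim.* 36 (2020) 100570.

[7] L. Chindelevitch, M. Penn, S. Bhatt, A compact weight-space integer programming formulation for balanced minimum evolution, 2026, arXiv:2610.23947.

[8] T.M. Cover, J.A. Thomas, *Elements of Information Theory*, second ed., Wiley, 2006.

[9] R. Desper, O. Gascuel, Fast and accurate phylogeny reconstruction algorithms based on the minimum evolution principle, *J. Comput. Biol.* 9 (5) (2002) 687–705.

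[10] S. Fiorini, G. Joret, Approximating the balanced minimum evolution problem, *Oper. Res. Lett.* 40 (1) (2012) 31–35.

[11] D.A. Huffman, A method for the construction of minimum-redundancy codes, *Proc. IRE* 40 (1952) 1098–1101.

[12] M. Idel, A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps, 2016, arXiv:1609.06349.

[13] A.W. Marshall, I. Olkin, Scaling of matrices to achieve specified row and column sums, *Numer. Math.* 12 (1968) 83–90.

[14] Y. Pauplin, Direct calculation of a tree length using a distance matrix, *J. Mol. Evol.* 51 (2000) 41–47.

[15] C. Semple, M. Steel, Cyclic permutations and evolutionary trees, *Adv. Appl. Math.* 32 (4) (2004) 669–680.

[16] R. Sinkhorn, A relationship between arbitrary positive matrices and doubly stochastic matrices, *Ann. Math. Stat.* 35 (1964) 876–879.
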